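# The Exact Shape of the Estimation–Efficiency Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse mean–variance portfolio pays for holding few assets and for fitting noise. We ask whether the two costs add. In a Gaussian factor model with arbitrary loadings, we derive the out-of-sample loss of the cardinality-constrained rule, with its exact constant, uniformly along the sparsity path. The loss is the *maximum* of the two costs for bounded i.i.d. loadings and their *sum* for Gaussian loadings. In general it can approach twice the sum, and the Sharpe ratio can have any number of humps. Up to logarithms, the optimal number of holdings grows like the square root of the sample size, rather than the cube root. Under a mild redundancy condition, the out-of-sample loss equals the slope of the in-sample squared Sharpe ratio against log cardinality, which yields an asymptotically optimal tuning rule.

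**Keywords:** Sparse portfolios; best subset selection; factor models; estimation risk; exact asymptotics.

**JEL classification:** G11, C58, C55.

## 1 Introduction

An investor who picks the best $k$ of $N$ assets from $T$ observations faces two costs. With few holdings, she cannot diversify idiosyncratic risk. With many, she has more room to mistake luck for performance. Chen, Deng, Quaini and Yuan (2026), henceforth CDQY, call this tradeoff the estimation–efficiency frontier. For factors of strength $\zeta\in(0,1]$, they bound the Sharpe-ratio loss by

$$O_p\Big(N^{1-\zeta}/k+\sqrt{k\log N/T}\Big).$$

Balancing the two terms, they predict a hump-shaped Sharpe ratio that peaks at $k\asymp(N^{1-\zeta}\sqrt{T/\log N})^{2/3}$.

The two terms are bounded separately. Yet the same $k$ positions carry the factor exposure and fit the noise, and one position can do both jobs. This paper asks: *Do the cost of sparsity and the cost of noise add?* Orders of magnitude cannot settle the question, because a sum and a maximum have the same order. We need the exact loss of a combinatorial optimizer whose population target is dense.

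**Preview of results.** We measure losses in squared Sharpe ratio. Let $D_k$ be the cost of sparsity without noise, and $R_k$ the cost of noise when sparsity is costless. We obtain four results.

First, the loss is asymptotically given by a concave program with one variable per factor, for arbitrary loadings (Theorem 1). It lies between

$$\max\{D_k,R_k\}\qquad\text{and}\qquad\big(\sqrt{D_k}+\sqrt{R_k}\big)^2,$$

and neither bound can be improved.

Second, the cross-section of loadings decides where in this range the loss falls. Bounded i.i.d. loadings give the maximum, so estimation is free to first order all the way to the optimal cardinality. Gaussian loadings give the sum. In both cases we find the optimal cardinality with its constant, and it is of order $\sqrt{N^{1-\zeta}T}$ up to logarithms. A one-factor market with $J$ distinct betas can produce $J$ humps.

Third, overfitting saturates. When $k\log(N/k)$ is any fixed multiple of $T$, the out-of-sample Sharpe ratio has an explicit limit. This limit stays above a positive floor however large the multiple is (Theorem 2).

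Fourth, the frontier can be read from the estimation sample. If $\widehat\theta_k$ is the best in-sample Sharpe ratio with $k$ assets, then under a redundancy condition

$$\text{out-of-sample loss at }k\ \approx\ \frac{d\,\widehat\theta_k^{\,2}}{d\log k}$$

(Theorem 3). The best portfolio lies where the in-sample curve is flattest.

Exact out-of-sample analyses are available when the asset set is given (Kan and Zhou, 2007; El Karoui, 2010; Ao et al., 2019; Kan et al., 2024). Lassance et al. (2025) optimize portfolio size, fixing it before the weights are computed. In our problem the optimizer itself searches over supports, and this search is what makes the two costs interact.

In statistics, upper bounds of the form "approximation error plus $k\log(eN/k)/T$" are standard (Barron et al., 1999), so we do not regard the removal of CDQY's square root as a contribution in itself. Sharp minimax constants (Guo et al., 2024) and recovery guarantees for best subsets (Guo et al., 2020) concern sparse targets. Bing et al. (2020) give risk bounds for dense targets under latent factors. The best in-sample fit to pure noise is studied by Venkataramanan et al. (2014), Fan et al. (2015), and Gamarnik and Zadik (2017). To our knowledge, the exact out-of-sample loss of best subset selection in a factor model has not been determined.

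We borrow three tools: the regression form of portfolio choice (Britten-Jones, 1999), the Shapley–Folkman rounding of Askari et al. (2021) for the Boolean relaxation of Pilanci et al. (2015), and the greedy encoder of Venkataramanan et al. (2014). The sample covariance matrix is not of the diagonal-plus-low-rank form that the rounding requires. We show that it can be replaced by such a matrix, and that near-optimality then pins down the out-of-sample risk.

Section 2 sets up the model. Section 3 derives the frontier and its consequences. Section 4 treats tuning, and Section 5 concludes. Proofs are in Appendix B.

## 2 Framework and Sparse Portfolio Rule

### 2.1 Framework

All limits are as $T\to\infty$. The number of assets and the loadings may change with $T$.

**Assumption 1** (Factor structure)**.** *Excess returns are $r_t=Bf_t+\varepsilon_t\in\mathbb R^N$, where $f_t\sim\mathcal N(\mu_f,\Sigma_f)$ and $\varepsilon_t\sim\mathcal N(0,\Sigma_0)$ are independent of each other and over time. The number of factors $L$, the premia $\mu_f\ne0$ and the covariance $\Sigma_f\succ0$ are fixed. The matrix $\Sigma_0\succ0$ is diagonal.*

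Rescaling an asset changes neither cardinalities nor attainable Sharpe ratios, so we set $\Sigma_0=I_N$. The rows $\beta_i^\top$ of $B$ are then loadings per unit of idiosyncratic volatility. Section 3.4 allows correlated residuals and small pricing errors. Write

$$\theta_f^2:=\mu_f^\top\Sigma_f^{-1}\mu_f,\qquad p:=\Sigma_f^{-1}\mu_f,\qquad\rho:=1+\theta_f^2,\qquad\delta:=\sqrt{\rho/T}.$$

Thus $p$ is the ideal factor exposure and $\theta_f$ is its Sharpe ratio.

The investor observes only $r_1,\dots,r_T$. With sample moments $(\widehat\mu,\widehat\Sigma)$, both using the divisor $T$, she holds

$$\widehat w_k\in\operatorname*{argmax}_{\|w\|_0\le k}\Big\{w^\top\widehat\mu-\frac\gamma2w^\top\widehat\Sigma w\Big\}.$$

Its in-sample Sharpe ratio is $\widehat\theta_k$. Its out-of-sample Sharpe ratio is $\theta(\widehat w_k)$, where $\theta(w):=w^\top\mu/\sqrt{w^\top\Sigma w}$ uses the population moments of $r_t$.

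For $y\in\mathbb R^N$, let $\|y\|_{(k)}$ be the Euclidean norm of its $k$ largest entries in absolute value.

**Assumption 2** (Range of cardinalities)**.** *The cardinality ranges over $\mathcal K=\{\underline k,\dots,\overline k\}\subset[N]$, where*

$$\underline k\to\infty,\qquad\overline k\log(eN/\overline k)=o(T),\qquad\Lambda:=\min_{|\lambda|=1}\|B\lambda\|_{(\underline k)}\to\infty.$$

The last condition says that $\underline k$ assets suffice to track the factors. CDQY assume $N^{-\zeta}B^\top B\to\Sigma_B\succ0$. Since $\|y\|_{(k)}^2\ge(k/N)|y|^2$, Assumption 2 then covers their whole consistency range $N^{1-\zeta}\ll k\ll T/\log N$.

### 2.2 Sharpe Ratio Losses

Define the total loss and the efficiency loss by

$$\mathcal L_k:=\theta_f^2-\theta(\widehat w_k)^2,\qquad\Delta_k:=\theta_f^2-\max_{\|w\|_0\le k}\theta(w)^2.$$

Their difference is the estimation loss. Dividing by $2\theta_f$ converts small losses into Sharpe-ratio units. CDQY measure losses from the best $N$-asset portfolio, which subtracts the constant $\Delta_N$ and does not affect the choice of $k$.

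We write $X_k\simeq Y_k$ if $\max_{k\in\mathcal K}|X_k/Y_k-1|\to0$ in probability. Because the convergence is uniform, it also applies to a data-dependent $k$.

## 3 The Exact Frontier

### 3.1 Arbitrary Loadings

Let $z\sim\mathcal N(0,I_N)$, and define

$$\phi_k(\lambda):=\mathbb E\|B\lambda+\delta z\|_{(k)},\qquad\lambda_k\in\operatorname*{argmax}_{\lambda\in\mathbb R^L}\big\{2p^\top\lambda-\phi_k(\lambda)^2\big\},\qquad F_k:=\phi_k(\lambda_k)^2.\tag{1}$$

The program is concave, and $F_k$ is the same for every maximizer (Lemma 1). The two stand-alone costs are

$$D_k:=\max_{\lambda\ne0}\frac{(p^\top\lambda)^2}{\|B\lambda\|_{(k)}^2},\qquad R_k:=\phi_k(0)^2.$$

We always have $R_k\asymp k\log(eN/k)/T$. If $\overline k=o(N)$, then $R_k\simeq2\rho k\log(N/k)/T$.

**Theorem 1** (Exact frontier)**.** *Under Assumptions 1 and 2,*

$$\mathcal L_k\simeq F_k\qquad\text{and}\qquad\Delta_k\simeq D_k.$$

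*Moreover, $\theta(\widehat w_k)>0$ for all $k\in\mathcal K$ with probability tending to one.*

Economically, $\lambda_k$ is the shadow price of factor exposure. Asset $i$ receives the score $\beta_i^\top\lambda_k+\delta z_i$, which is the value of its exposure plus its luck in the sample. The portfolio performs as if it held the $k$ assets with the largest absolute scores, with weights equal to those scores. Its loss is the idiosyncratic variance of these positions.

**Proposition 1** (Envelope)**.** *For every $B$ of full column rank and every $k$,*

$$\max\{D_k,R_k\}\le F_k\le\big(\sqrt{D_k}+\sqrt{R_k}\big)^2.$$

When one cost dominates, it is the whole loss. The interaction matters when the costs are comparable, which is where the optimal cardinality lies.

### 3.2 Three Markets

In the first two markets, $\beta_i=N^{(\zeta-1)/2}b_i$ with $\zeta\in(0,1]$. The $b_i$ are drawn i.i.d. from a fixed law, independently of the return shocks. We take $\underline k\gg N^{1-\zeta}$, $\overline k=o(N)$ and $\overline k\log(N/\overline k)=o(T)$.

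**Proposition 2** (Bounded loadings: the maximum)**.** *Suppose that $b_i$ has compact support $\mathcal B$ spanning $\mathbb R^L$. Let $G_{\mathcal B}:=\max_{\lambda\ne0}\{(p^\top\lambda)^2/\max_{b\in\mathcal B}(b^\top\lambda)^2\}$. Then*

$$\mathcal L_k\simeq\max\{D_k,R_k\}\simeq\max\Big\{\frac{G_{\mathcal B}N^{1-\zeta}}{k},\ \frac{2\rho k\log(N/k)}{T}\Big\}.$$

Until the two curves cross, the estimated portfolio is as good, to first order, as the best $k$-asset portfolio built from the true moments. Both components of CDQY's estimation loss, selection and allocation, are negligible there.

The reason is that many assets have nearly maximal exposure, so luck only breaks ties among them. The winners are about equally lucky, and their weights are set by the exposure the investor needs. Noise becomes costly only when luck alone justifies larger positions than that exposure requires.

**Proposition 3** (Gaussian loadings: the sum)**.** *Suppose that $b_i\sim\mathcal N(\bar b,\Omega)$ with $\Omega\succ0$, and let $G_\Omega:=p^\top\Omega^{-1}p$. Then*

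$$\mathcal L_k\simeq D_k+R_k\simeq\frac{G_\Omega N^{1-\zeta}}{2k\log(N/k)}+\frac{2\rho k\log(N/k)}{T}.$$

Here extreme exposure is as rare as extreme luck, so the optimizer must give up one to obtain the other.

**Proposition 4** (Tiered loadings: many humps)**.** *Let $L=1$, $T=N$ and $\omega:=\sqrt{\log N/N}$. For every $J\ge1$ there is a strong-factor market, with loadings taking $J$ fixed positive values, such that*

$$\mathcal L_{\lfloor x/\omega\rfloor}/\omega\xrightarrow{p}\Psi(x)$$

*uniformly on compact subsets of $(0,\infty)$. The function $\Psi$ is continuous and has exactly $J$ strict local minima. For $J=2$, the market and $x$ can be chosen so that the limit of $\mathcal L_k/(\sqrt{D_k}+\sqrt{R_k})^2$ and the limit of $D_k/R_k$ are both arbitrarily close to one.*

In this market, high-beta tiers contain fewer assets. As $k$ grows, the optimizer leaves a scarce tier for a larger one, whose luckiest members look better. The loss rises during each migration and falls after it. A single hump is therefore not implied by a strong factor structure.

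### 3.3 Optimal Portfolio Complexity

Let $k^*$ maximize $\theta(\widehat w_k)$ over $\mathcal K$.

**Corollary 1** (Optimal cardinality)**.** *In each case below, suppose that the equation has a solution $k_0\in[\underline k,\overline k]$. Then $k^*/k_0\xrightarrow{p}1$, and the optimal loss is as stated.*

*(i) Under the conditions of Proposition 2,*

$$2k_0^2\log(N/k_0)=\frac{G_{\mathcal B}N^{1-\zeta}T}{\rho},\qquad\mathcal L_{k^*}\simeq\sqrt{\frac{2\rho G_{\mathcal B}N^{1-\zeta}\log(N/k_0)}{T}}.$$

*(ii) Under the conditions of Proposition 3,*

$$\big(2k_0\log(N/k_0)\big)^2=\frac{G_\Omega N^{1-\zeta}T}{\rho},\qquad\mathcal L_{k^*}\simeq2\sqrt{\frac{\rho G_\Omega N^{1-\zeta}}{T}}.$$

**Remark 1** (The cube-root law)**.** Let $\epsilon_T:=N^{1-\zeta}\log N/T\to0$. In case (i), the cardinality obtained by balancing CDQY's bounds loses order $\epsilon_T^{1/3}$, whereas $k_0$ loses $O(\epsilon_T^{1/2})$. Their upper bounds are not contradicted, but the implied scaling holds too few assets, and its loss exceeds the optimum by an unbounded factor. In case (ii), the optimal loss contains no logarithmic search penalty at all.

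### 3.4 Approximate Factor Models

With correlated residuals we obtain the exact order of the loss, though not its constant.

**Proposition 5** (Correlated residuals)**.** *In Assumption 1, let $\Sigma_0$ be any covariance matrix with eigenvalues bounded away from zero and infinity. Let Assumption 2 hold. There are constants $0<c<C$ such that, with probability tending to one,*

$$c\le\frac{\mathcal L_k}{D_k+k\log(eN/k)/T}\le C\qquad\text{for all }k\in\mathcal K.$$

**Remark 2** (Pricing errors)**.** Suppose that a vector $\alpha$ is added to expected returns. Our conclusions about $\widehat w_k$ and $\widehat\theta_k$ are unchanged if $|\alpha|^2=o(\min_{k\in\mathcal K}(D_k+R_k))$. For Theorem 2 below, $|\alpha|\to0$ suffices. This covers CDQY's Assumptions 2–4, under which $|\alpha|^2=O(N^{-2})$ and $D_k\ge D_N\ge c/N$.

### 3.5 Beyond Small Losses

When $k\log(N/k)$ is comparable to $T$, the loss no longer vanishes. It still has an exact limit.

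**Theorem 2** (Saturation of overfitting)**.** *Let Assumption 1 hold with $N^{-\zeta}B^\top B\to\Sigma_B\succ0$ for some $\zeta\in(0,1]$. Suppose that $N^{1-\zeta}\ll k\ll N$ and $2k\log(N/k)/T\to\kappa\in(0,\infty)$. Then*

$$1+\widehat\theta_k^{\,2}\xrightarrow{p}(1+\theta_f^2)e^{\kappa},\qquad\theta(\widehat w_k)\xrightarrow{p}\frac{\theta_f^2}{\sqrt{\theta_f^2+(1+\theta_f^2)(1-e^{-\kappa})}}.$$

The in-sample Sharpe ratio grows exponentially in $\kappa$, while the out-of-sample limit always exceeds $\theta_f^2/\sqrt{1+2\theta_f^2}$. The optimizer keeps the correct factor exposure. It uses idiosyncratic noise to offset the fluctuations of that exposure in the sample, and there is only a bounded amount to offset. The factor $e^{\kappa}$ comes from the Gaussian distortion–rate function, as in Venkataramanan et al. (2014). The new statement is the out-of-sample limit.

## 4 Feasible Tuning

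Formula (1) involves unknown loadings, and Proposition 4 shows that its shape is sensitive to them. Under the following condition, the investor does not need to know them.

**Assumption 3** (Redundancy)**.** *Uniformly in $\lambda\ne0$ and $k\in\mathcal K$, $\|B\lambda\|_{(2k)}^2/\|B\lambda\|_{(k)}^2\to2$.*

With one factor, this says that doubling the number of holdings halves the efficiency loss. It holds in all three markets of Section 3.2.

Fix $h\in(0,1/2]$, let $k':=\lceil(1+h)k\rceil$, and define the in-sample slope

$$S_k:=\frac{\widehat\theta_{k'}^{\,2}-\widehat\theta_k^{\,2}}{h}.$$

**Theorem 3** (In-sample slope and out-of-sample loss)**.** *Let Assumptions 1–3 hold with $\overline k=o(N)$. Then, uniformly in $k\in\mathcal K$,*

$$\frac{1}{1+h}-o_p(1)\le\frac{S_k}{\mathcal L_k}\le1+o_p(1).$$

*The upper bound does not require Assumption 3.*

A steep in-sample curve means that the portfolio is underdiversified, or that it is fitting noise, or both. The theorem says that the out-of-sample cost is the same in every case. This is related to the slope heuristic of Birgé and Massart (2007), which uses the fit of the largest models to calibrate a penalty. Here the local slope at each $k$ estimates the entire loss, including the efficiency loss.

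CDQY propose a different rule, called UE. It maximizes the bias-adjusted statistic $\tilde\theta_k^2:=\frac{T-k-2}{T}\widehat\theta_k^{\,2}-\frac kT$. They note that the adjustment ignores selection risk. The next result gives the consequence.

**Corollary 2** (Two tuning rules)**.** *Under the conditions of Theorem 3, let $\widehat k$ minimize $S_k$ over $\mathcal K$, and let $\widehat k_{\rm UE}$ maximize $\tilde\theta_k^2$ over $\mathcal K$. Then*

$$\mathcal L_{\widehat k}\le(1+h+o_p(1))\min_{k\in\mathcal K}\mathcal L_k,\qquad\widehat k_{\rm UE}/\overline k\xrightarrow{p}1.$$

Letting $h\to0$ sufficiently slowly makes the slope rule asymptotically as good as the best cardinality in hindsight. It needs no holdout sample and no estimate of the factors or their number. The UE rule instead runs to the upper end of the range offered to it.

## 5 Concluding Remarks

The cost of sparsity and the cost of noise need not add. They combine through a low-dimensional concave program, and the tails of the loadings decide whether they overlap, add, or reinforce each other. Under redundancy, the resulting frontier is the logarithmic derivative of the in-sample one.

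The results have limits. They are asymptotic, and we have not tested them on data. The closed forms in Section 3.2 require $\log(N/k)$ to be large, although formula (1) does not. The exact constants require uncorrelated residuals, and all results require pricing errors to be small. Finally, the slope rule uses best-subset values, which may be costly to compute. We do not claim that it applies to the $\ell_1$ path.

## A Notation

We write $|x|$ for the Euclidean norm and $\bar\Phi$ for the standard normal upper tail. Let $m_k:=\mathbb E\|z\|_{(k)}$, so that $R_k=\delta^2m_k^2$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Constants $c,C>0$ may change between lines. Unless stated otherwise, $o(1)$ and $o_p(1)$ are uniform in $k\in\mathcal K$, in $\lambda$, and in $k$-sparse $w$.

For a convex function $\phi:\mathbb R^L\to[0,\infty)$ that tends to infinity at infinity, let

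$$V(\phi):=\max_\lambda\{2p^\top\lambda-\phi(\lambda)^2\},$$

and let $F(\phi)$ be the value of $\phi^2$ at a maximizer. Thus $F_k=F(\phi_k)$. Set $V_k:=V(\phi_k)$. If $\phi$ is a norm, then $V(\phi)=F(\phi)=\max_{\lambda\ne0}(p^\top\lambda)^2/\phi(\lambda)^2$.

## B Proofs

### B.1 Preliminaries

**Regression form.** Let $M:=\mathbb Ef_tf_t^\top$, and note that $Mp=\rho\mu_f$. A change of factor basis leaves our assumptions and losses unchanged, so we take $M=I_L$. Define

$$v=v(w):=p-B^\top w,\qquad\ell(w):=|w|^2+|v|^2,\qquad g_t:=\rho-p^\top f_t.$$

Then $\mathbb Eg_t^2=\rho$, $\mathbb Eg_tf_t=0$, and

$$\rho-w^\top r_t=g_t+v^\top f_t-w^\top\varepsilon_t.\tag{2}$$

Let $\widehat Q(w):=T^{-1}\sum_t(\rho-w^\top r_t)^2$. By the Sherman–Morrison formula, its minimizer on a support $A$ is a positive multiple of $\widehat\Sigma_A^{-1}\widehat\mu_A$. The minimum is $\rho^2/(1+\widehat\mu_A^\top\widehat\Sigma_A^{-1}\widehat\mu_A)$. We therefore rescale $\widehat w_k$ so that it minimizes $\widehat Q$ over $k$-sparse vectors. The population counterpart of $\widehat Q$ is $\rho+\ell$. Hence

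$$\widehat Q(\widehat w_k)=\frac{\rho^2}{1+\widehat\theta_k^{\,2}},\qquad\min_{\|w\|_0\le k}\ell(w)=\frac{\rho\Delta_k}{\rho-\Delta_k}.\tag{3}$$

The matrix $\theta_f^2\Sigma_f-\mu_f\mu_f^\top$ is positive semidefinite and annihilates $p$. Therefore

$$\theta_f^2-\theta(w)^2=\frac{\theta_f^2|w|^2+v^\top(\theta_f^2\Sigma_f-\mu_f\mu_f^\top)v}{(p-v)^\top\Sigma_f(p-v)+|w|^2}.\tag{4}$$

If $\ell(w)\to0$, the denominator tends to $\theta_f^2$ and $\theta(w)\to\theta_f$.

**Gaussian bounds.** Jensen's inequality, and the fact that $\phi_k$ is even and convex, give

$$\phi_k(\lambda)\ge\max\big\{\|B\lambda\|_{(k)},\sqrt{R_k}\big\}.\tag{5}$$

In particular, $-R_k\le V_k\le D_k$. For $t,u\ge0$, a comparison of densities gives

$$\bar\Phi(t+u)\le e^{-u^2/2}\bar\Phi(t),\tag{6}$$

and hence $\mathbb E(z_1-t)_+^2\le2\bar\Phi(t)$.

Let $d_i:=|\beta_i^\top\lambda|$. By symmetry, $\phi_k(\lambda)=\mathbb E\|d+\delta z\|_{(k)}$. For $H\ge\max_id_i$, the inequality $|y_i|\le H+(|y_i|-H)_+$ yields

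$$\phi_k(\lambda)\le\sqrt k\,H+2\delta\Big(\sum_i\bar\Phi\big((H-d_i)/\delta\big)\Big)^{1/2}.\tag{7}$$

Conversely, suppose that $n$ of the $d_i$ are at least $d_0$. Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ such indices, and take the largest $z_i$ in each. As $n/k\to\infty$, this gives

$$\phi_k(\lambda)\ge\sqrt k\Big(d_0+(1-o(1))\,\delta\sqrt{2\log(n/k)}\Big).\tag{8}$$

The same arguments at $\lambda=0$, using the largest $|z_i|$ in each block, give the orders of $R_k$ stated in Section 3.1.

**Lemma 1** (Stability)**.** *Let $\phi$ and $\psi$ be as in Appendix A, and write $V=V(\phi)$ and $F=F(\phi)$.*

*(i) For every $\lambda$, $2p^\top\lambda-\phi(\lambda)^2\le V-(\phi(\lambda)-\sqrt F)^2$. In particular, $F$ is well defined.*

*(ii) If $c_1\phi^2\le\psi^2\le c_2\phi^2$ with $c_1>0$, then $(1-1/c_1)F\le V-V(\psi)\le(c_2-1)F$.*

*(iii) If $\psi/\phi\to1$ uniformly along a sequence of pairs, then $F(\psi)=(1+o(1))F$ and $V(\psi)=V+o(F)$.*

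*Proof.* (i) Fix a maximizer $\lambda_*$, and evaluate the objective at $(1-t)\lambda_*+t\lambda$. Convexity of $\phi$ gives

$$V\ge(1-t)V+t\{2p^\top\lambda-\phi(\lambda)^2\}+t(1-t)\{\phi(\lambda)-\phi(\lambda_*)\}^2.$$

Rearrange, divide by $t$, and let $t\downarrow0$.

(ii) Evaluating the objective for $\psi$ at $\lambda_*$ gives the upper bound. By (i),

$$V(\psi)\le V-\min_x\{(x-\sqrt F)^2+(c_1-1)x^2\}=V-(1-1/c_1)F.$$

(iii) Take $c_1=1-\epsilon$ and $c_2=1+\epsilon$. Let $x$ be the value of $\phi$ at a maximizer for $\psi$. Then

$$V-\epsilon F\le V(\psi)\le V-(x-\sqrt F)^2+\epsilon x^2.$$

Hence $x=(1+O(\sqrt\epsilon))\sqrt F$. The claim about $V(\psi)$ follows from (ii). □

For $\xi\in\mathbb R^N$, define

$$P(w):=\ell(w)-2\xi^\top w,\qquad\psi_k(\lambda)^2:=\|B\lambda+\xi\|_{(k)}^2+|\lambda|^2.$$

The rounding in part (ii) below follows Askari et al. (2021, Theorem 2.1).

**Lemma 2** (Duality)**.** *Let $\lambda_*$ attain $V(\psi_k)$.*

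*(i) Every $k$-sparse $w$ satisfies*

$$\Gamma(w):=\big(|w|-\|B\lambda_*+\xi\|_{(k)}\big)^2+|v-\lambda_*|^2\le P(w)-V(\psi_k),$$

*and $\ell(w)\le2F(\psi_k)+2\Gamma(w)$.*

*(ii) If $k>L+2$, some $k$-sparse $w$ satisfies $P(w)\le V(\psi_k)+\frac{L+2}{k-L-2}F(\psi_k)$.*

*Proof.* For any $\lambda$, with $y:=B\lambda+\xi$,

$$P(w)=2p^\top\lambda-|\lambda|^2+|w|^2-2y^\top w+|v-\lambda|^2.\tag{9}$$

Part (i) follows from $y^\top w\le\|y\|_{(k)}|w|$ and the triangle inequality.

For (ii), let $j:=k-L-2$ and $U:=\{u\in[0,1]^N:\sum_iu_i=j\}$. Consider

$$2p^\top\lambda-|\lambda|^2-\sum_iu_i(\beta_i^\top\lambda+\xi_i)^2.$$

This function is strongly concave in $\lambda$ and linear in $u\in U$. It therefore has a saddle point $(\lambda,u)$, with value $V(\psi_j)$. With $y=B\lambda+\xi$, the saddle point satisfies

$$\sum_iu_i=j,\qquad\sum_iu_iy_i\beta_i=p-\lambda,\qquad\sum_iu_iy_i^2=\|y\|_{(j)}^2.$$

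These are $L+2$ linear equations in $u$. Replace $u$ by an extreme point of their solution set in $[0,1]^N$. It has at most $L+2$ fractional entries, and hence at most $k$ nonzero entries.

Set $w_i:=u_iy_i$, so that $v=\lambda$. Since $u_i^2-2u_i\le-u_i$, identity (9) gives $P(w)\le V(\psi_j)$. Finally, $(j/k)\psi_k^2\le\psi_j^2\le\psi_k^2$, and Lemma 1(ii) completes the proof. □

The next lemma uses the net argument of Milman (1971).

**Lemma 3** (Concentration)**.** *Under Assumption 2, $\|B\lambda+\delta z\|_{(k)}=(1+o_p(1))\phi_k(\lambda)$.*

*Proof.* Consider the random seminorm $n(\lambda,t):=\|B\lambda+t\delta z\|_{(k)}$ on $\mathbb R^{L+1}$. Its mean $\bar n$ is a norm. As in (5), $\bar n\ge|t|\delta m_k\ge c|t|\delta\sqrt k$. Since $n$ is $|t|\delta$-Lipschitz in $z$, Gaussian concentration gives

$$\mathbb P(|n-\bar n|>\epsilon\bar n)\le2e^{-c\epsilon^2k}$$

at each point.

For $\epsilon\le1/2$, the unit sphere of $\bar n$ has an $\epsilon$-net, in that norm, of size at most $(3/\epsilon)^{L+1}$. Suppose that $|n-1|\le\epsilon$ on the net. The triangle inequality gives $n\le(1+\epsilon)/(1-\epsilon)$ on the sphere, and then $|n-1|\le4\epsilon$ there. The failure probabilities, summed over $k\ge\underline k$, tend to zero. □

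**Lemma 4** (Linearization)**.** *Let Assumptions 1 and 2 hold. Define $\widehat\rho:=T^{-1}\sum_tg_t^2$, $z:=(T\widehat\rho)^{-1/2}\sum_tg_t\varepsilon_t$ and $\xi:=\delta z$. Then $z\sim\mathcal N(0,I_N)$, and for $k$-sparse $w$,*

$$|\widehat Q(w)-\widehat\rho-P(w)|\le o_p(1)\{\ell(w)+R_k\}.$$

*Proof.* The law of $z$ follows by conditioning on the factors. By (2),

$$\widehat Q(w)=\widehat\rho+\frac2Tv^\top\sum_tg_tf_t-2\sqrt{\widehat\rho/\rho}\;\xi^\top w+\frac1T\sum_t(v^\top f_t-w^\top\varepsilon_t)^2.$$

The second term is $|v|\,O_p(T^{-1/2})=|v|\,o_p(\sqrt{R_k})$. In the third term, $\widehat\rho\xrightarrow{p}\rho$, and Lemma 3 gives $|\xi^\top w|\le(1+o_p(1))\sqrt{R_k}\,|w|$.

For the last term we use Vershynin (2012, Theorem 5.39). It states that a $T\times d$ matrix with independent sub-Gaussian rows of identity second moment has all singular values within $C\sqrt d+x$ of $\sqrt T$, with probability at least $1-2e^{-cx^2}$. The constants depend only on the sub-Gaussian norm.

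Apply this to the rows $(f_t,\varepsilon_{t,A})$ for each set $A$ of size $\overline k$. Take $x^2$ to be a large multiple of $\overline k\log(eN/\overline k)$. A union bound shows that the last term equals $(1+o_p(1))\ell(w)$. □

### B.2 The Exact Frontier

*Proof of Proposition 1.* By (5), $F_k\ge R_k$. For any direction $a$ and $t>0$,

$$\phi_k(\lambda_k+ta)\le\sqrt{F_k}+t\|Ba\|_{(k)}.$$

Optimality of $\lambda_k$, with $t\downarrow0$, gives $p^\top a\le\sqrt{F_k}\|Ba\|_{(k)}$. Hence $F_k\ge D_k$.

Next, $\phi_k((1-t)\lambda_k)\le(1-t)\sqrt{F_k}+t\sqrt{R_k}$. Optimality and (5) now give

$$\sqrt{F_k}\big(\sqrt{F_k}-\sqrt{R_k}\big)\le p^\top\lambda_k\le\sqrt{D_k}\,\|B\lambda_k\|_{(k)}\le\sqrt{D_kF_k}.\qquad\square$$

*Proof of Theorem 1.* We have $D_k\le|p|^2/\Lambda^2\to0$ and $R_k\to0$. Thus $F_k\to0$ uniformly, by Proposition 1.

*Step 1 (the dual problem).* Take $\xi$ from Lemma 4. By (5), $|\lambda|\le\phi_k(\lambda)/\Lambda$. Together with Lemma 3, this gives $\psi_k=(1+o_p(1))\phi_k$. By Lemma 1(iii),

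$$F(\psi_k)\simeq F_k,\qquad V(\psi_k)=V_k+o_p(F_k).$$

Consequently $|\lambda_*|^2=o_p(F_k)$ and $\|B\lambda_*+\xi\|_{(k)}^2\simeq F_k$.

*Step 2 (the sample optimizer).* The portfolio $\tilde w$ of Lemma 2(ii) has $P(\tilde w)\le V(\psi_k)+o_p(F_k)$. By Lemma 2(i), $\ell(\tilde w)\le(2+o_p(1))F_k$. Now combine $\widehat Q(\widehat w_k)\le\widehat Q(\tilde w)$ with Lemma 4 and $R_k\le F_k$:

$$\Gamma(\widehat w_k)\le P(\widehat w_k)-V(\psi_k)\le o_p(1)\{F_k+\ell(\widehat w_k)\}\le o_p(1)\{F_k+\Gamma(\widehat w_k)\}.$$

Thus $\Gamma(\widehat w_k)=o_p(F_k)$. By Step 1, $|\widehat w_k|^2\simeq F_k$ and $|v(\widehat w_k)|^2=o_p(F_k)$. Equation (4) and the sentence following it give $\mathcal L_k\simeq F_k$ and the positivity claim. The same inequalities and (3) also give

$$\frac{\rho^2}{1+\widehat\theta_k^{\,2}}=\widehat\rho+V_k+o_p(F_k).\tag{10}$$

*Step 3 (the efficiency loss).* With $\xi=0$, we have $\psi_k(\lambda)=(1+o(1))\|B\lambda\|_{(k)}$. Lemma 2 gives $\min_{\|w\|_0\le k}\ell(w)\simeq D_k$. By (3), $\Delta_k\simeq D_k$. □

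### B.3 Three Markets and Optimal Complexity

Write $s:=N^{(\zeta-1)/2}$. In Propositions 2 and 3, $N^{-1}\sum_ib_ib_i^\top$ converges almost surely to a positive definite matrix. Assumption 2 therefore holds, and Theorem 1 applies conditionally on the loadings. By Lemma 1(iii), it suffices to find a uniform equivalent of $\phi_k$.

*Proof of Proposition 2.* Let $\sigma(\lambda):=\max_{b\in\mathcal B}|b^\top\lambda|$, which is a norm. Cover $\mathcal B$ by finitely many balls of radius $\epsilon$ centered in $\mathcal B$. Almost surely, each ball eventually contains at least $c_\epsilon N$ of the $b_i$. Hence, for every $\lambda$, at least $c_\epsilon N$ assets satisfy $|b_i^\top\lambda|\ge(1-C\epsilon)\sigma(\lambda)$.

Use (8) for the lower bound and the triangle inequality for the upper bound, and let $\epsilon\downarrow0$. This gives

$$\|B\lambda\|_{(k)}=(1+o(1))s\sqrt k\,\sigma(\lambda),\qquad\phi_k(\lambda)=(1+o(1))\big\{\|B\lambda\|_{(k)}+\sqrt{R_k}\big\}.$$

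The first relation gives $D_k\simeq G_{\mathcal B}/(s^2k)$. By the second, program (1) reduces to maximizing $2x\sqrt{D_k}-(x+\sqrt{R_k})^2$ over $x=\|B\lambda\|_{(k)}\ge0$. At the maximum, $x+\sqrt{R_k}=\max\{\sqrt{D_k},\sqrt{R_k}\}$. □

*Proof of Proposition 3.* Write

$$B\lambda+\delta z=s(\bar b^\top\lambda)\mathbf 1+\mathsf Za,\qquad a:=(s\Omega^{1/2}\lambda,\ \delta),$$

where $\mathsf Z$ is an $N\times(L+1)$ standard Gaussian matrix. The proof of Lemma 3, applied to $a\mapsto\|\mathsf Za\|_{(k)}$, gives $\|\mathsf Za\|_{(k)}=(1+o_p(1))m_k|a|$ uniformly in $a$ and $k$. The constant vector contributes at most $C\sqrt k|a|=o(m_k|a|)$. By Lemma 3,

$$\phi_k(\lambda)^2=(1+o_p(1))\{s^2m_k^2\,\lambda^\top\Omega\lambda+R_k\}.$$

Setting the last coordinate of $a$ to zero gives $\|B\lambda\|_{(k)}^2=(1+o_p(1))s^2m_k^2\lambda^\top\Omega\lambda$. Hence $D_k\simeq G_\Omega/(s^2m_k^2)$. The quadratic program is solved by $\lambda=\Omega^{-1}p/(s^2m_k^2)$, which gives $F_k\simeq D_k+R_k$. □

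*Proof of Proposition 4.* We may assume $p>0$, since $\phi_k$ is even.

*Step 1 (construction).* Choose $b_1>\dots>b_J>0$ and $u_1>\dots>u_{J-1}>u_J=0$. Define

$$e_J:=\sqrt\rho,\qquad e_j:=e_{j+1}-(b_j-b_{j+1})u_j\quad(j<J),$$

taking the $u_j$ small enough that $e_1>0$. For $j<J$, give loading $b_j$ to $N_j:=\lfloor N^{(1+e_j^2/\rho)/2}\rfloor$ assets. Give loading $b_J$ to the remaining $N_J$ assets. Then $B^\top B/N\to b_J^2$.

For $k=\lfloor x/\omega\rfloor$, we have $\delta\sqrt{2\log(N_j/k)}=(1+o(1))e_j\omega$. Apply (8) to each tier, and apply (7) with threshold $\max_j\{b_j|\lambda|+\delta\sqrt{2\log(N_j/k)}\}$. Uniformly in $u$ and in $x$ on compact sets,

$$\phi_k(\omega u)^2=(1+o(1))\,\omega xH(u)^2,\qquad H(u):=\max_j\{b_j|u|+e_j\}.$$

Thus $\Psi(x)=xH(u_x)^2$, where $u_x$ maximizes $2pu-xH(u)^2$.

*Step 2 (shape).* Put $u_0:=\infty$ and $b_{J+1}:=0$. The function $H$ has slope $b_j$ on $(u_j,u_{j-1})$, and $H_j:=H(u_j)$ is strictly decreasing in $j$. The optimality condition is $p/x\in H(u)\,\partial H(u)$. It holds at $u=u_j$ exactly when

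$$x\in I_j:=\Big[\frac{p}{b_jH_j},\ \frac{p}{b_{j+1}H_j}\Big].$$

These intervals are disjoint and ordered from left to right, and $I_J$ is unbounded. On $I_j$, $\Psi(x)=xH_j^2$ is increasing. In the gap preceding $I_j$, $\Psi(x)=p^2/(b_j^2x)$ is decreasing. The formulas agree at the endpoints, so the local minima are the $J$ left endpoints.

*Step 3 (sharpness).* Take $J=2$ and $x=p/(b_2H_1)$. We have $D_k/\omega\to p^2/(b_1^2x)$ and $R_k/\omega\to xe_2^2$. Therefore

$$\sqrt{D_k/F_k}\to b_2/b_1,\qquad\sqrt{R_k/F_k}\to e_2/H_1.$$

Let $u_1\uparrow e_2/(b_1-b_2)$, so that $e_1\downarrow0$. Since $H_1=b_2u_1+e_2$, we get $e_2/H_1\to1-b_2/b_1$. Taking $b_1=2b_2$ proves the claim. □

The formulas for $\|B\lambda\|_{(k)}$ in the first two proofs also verify Assumption 3, in probability in the Gaussian case. In the tiered market, $\|B\lambda\|_{(k)}=\sqrt k\,b_1|\lambda|$ for $k\le N_1$, so it holds there too.

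*Proof of Corollary 1.* In each case, $k_0$ equates the two terms in the deterministic equivalent and minimizes that equivalent. On $[\underline k,\overline k]$, the elasticity of $k\log(N/k)$ tends uniformly to one. Moving $k$ away from $k_0$ by a fixed factor therefore raises the equivalent by a factor bounded away from one. Uniformity of $\simeq$ gives both claims. □

### B.4 Approximate Factor Models

*Proof of Proposition 5.* Now $z\sim\mathcal N(0,\Sigma_0)$ in Lemma 4. Define $\phi_k$ and $R_k$ with this law. Adding an independent centered vector increases an expected norm, so the eigenvalue bounds give $R_k\asymp k\log(eN/k)/T$.

Proposition 1 and Lemma 3 hold with the same proofs. Lemma 4, (3) and (4) hold with $w^\top\Sigma_0w$ in place of $|w|^2$, after whitening each $\varepsilon_{t,A}$. Keep the notation $\ell=|w|^2+|v|^2$. For some constant $C_0\ge1$, with probability tending to one,

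$$c\,\ell(w)-2\xi^\top w-o(R_k)\le\widehat Q(w)-\widehat\rho\le C_0\ell(w)-2\xi^\top w+o(R_k).$$

Let $\phi'$ be $\phi_k$ with the noise divided by $C_0$. By (5), $2p^\top\lambda\le2D_k+\phi'(\lambda)^2/2$. Hence $V(\phi')\le2D_k-R_k/(2C_0^2)$. Proposition 1 gives $F(\phi')\le2(D_k+R_k)$.

Apply Lemma 2(ii) to $\xi/C_0$, and use Lemmas 1 and 3 as in Step 1 of the proof of Theorem 1. We obtain

$$c\,\ell(\widehat w_k)-3\sqrt{R_k}\,|\widehat w_k|\le CD_k-cR_k.$$

This gives $\ell(\widehat w_k)\le C(D_k+R_k)$, and the upper bound follows from (4).

If $D_k\le c'R_k$ for a small constant $c'$, the same inequality gives $|\widehat w_k|^2\ge cR_k$. Then $\mathcal L_k\ge cR_k$ by (4). In every case $\mathcal L_k\ge\Delta_k\ge cD_k$, by (3) and Step 3 of the proof of Theorem 1. These two bounds give the lower bound. □

*Proof of Remark 2.* Adding $\alpha$ changes $\widehat Q(w)^{1/2}$ by at most $|\alpha||w|$. With probability tending to one, $\widehat Q\le C(1+\ell)$ on $k$-sparse vectors. So $\widehat Q$ changes by at most

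$$C|\alpha|\big(\sqrt\ell+\ell\big)=o(1)(\ell+D_k+R_k).$$

Every use of Lemma 4 allows an error of this size. At the resulting optimizer, $\alpha$ changes the Sharpe ratio by $O(|\alpha||\widehat w_k|)=o_p(D_k+R_k)$.

In Theorem 2, the change in $\widehat Q$ is $o_p(1)(1+\ell)$. The lower bound (12) below is at least $c\ell-C$, so the optimizer remains bounded in probability. The proof then applies unchanged. □

### B.5 Saturation

*Proof of Theorem 2.* The assumptions imply $k\to\infty$, $k=o(T)$ and $\log N=o(T)$. Stack the residuals in the $T\times N$ matrix $\mathsf E$, the factors in $\mathsf F$, and the $g_t$ in $g$. By (2),

$$T\widehat Q(w)=|g+\mathsf Fv-\mathsf Ew|^2.$$

*Step 1 (a portfolio that fits well).* Choose $j$ with $N^{1-\zeta}\ll j\ll k$. Apply Lemma 2(ii) at cardinality $j$, with $\xi=0$ and with each coordinate vector in place of $p$. This gives a deterministic $N\times L$ matrix $W_0$ with at most $Lj$ nonzero rows, such that $W_0\to0$ in norm and $B^\top W_0\to I$. Set $W:=W_0(B^\top W_0)^{-1}$.

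The remaining $n:=k-Lj$ positions follow a variant of the encoder of Venkataramanan et al. (2014). Draw $n$ disjoint blocks of $\lfloor N/n\rfloor$ assets uniformly at random, and start from $g^0:=g$. At step $i$, choose the column of $\mathsf E$ in block $i$ with the largest absolute inner product with $g^{i-1}$. Let $g^i$ be the residual from regressing $g^{i-1}$ on that column.

Let $Z_i$ be the absolute component of the chosen column along $g^{i-1}$, and $Y_i$ the squared norm of its orthogonal part. By rotation invariance, the pairs $(Z_i,Y_i)$ are i.i.d. Here $Z_i$ is the maximum of $\lfloor N/n\rfloor$ independent absolute standard normals, and $Y_i\sim\chi^2_{T-1}$. Consequently,

$$\frac1T\sum_iZ_i^2\xrightarrow{p}\kappa,\qquad\max_i\frac{Z_i^2}T\xrightarrow{p}0,\qquad\max_i\Big|\frac{Y_i}T-1\Big|\xrightarrow{p}0.$$

At step $i$, the regression coefficient has magnitude $|g^{i-1}|Z_i/(Y_i+Z_i^2)$, and $|g^i|^2=|g^{i-1}|^2Y_i/(Y_i+Z_i^2)$. The vector $u$ of coefficients therefore satisfies

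$$|g-\mathsf Eu|^2/T\xrightarrow{p}\rho e^{-\kappa},\qquad|u|=O_p(1).$$

Given the magnitudes, each chosen asset is uniform on $[N]$, and the signs are independent fair signs, independent of the chosen assets. So the conditional mean of $|B^\top u|^2$ is $|u|^2\operatorname{tr}(B^\top B)/N=O_p(1)$.

The portfolio $w:=u+W(p-B^\top u)$ is $k$-sparse and has $v=0$. Since $\|\mathsf EW\|/\sqrt T=o_p(1)$,

$$\widehat Q(\widehat w_k)\le\rho e^{-\kappa}+o_p(1).\tag{11}$$

*Step 2 (a constraint on all portfolios).* Let $\Pi$ project onto the span of $\mathbf 1$ and the columns of $\mathsf F$. For a unit vector $u$, define

$$a_1:=\frac{|\Pi\mathsf Eu|^2}T,\qquad a_2:=\frac{|(I-\Pi)\mathsf Eu|^2}T,\qquad\mathcal I:=a_1+(a_2-1-\log a_2).$$

For fixed $u$, the variables $Ta_1\sim\chi^2_{L+1}$ and $Ta_2\sim\chi^2_{T-L-1}$ are independent. By Chernoff's bound, each of the two nonnegative terms of $\mathcal I$ exceeds $x$ with probability at most $e^{-Tx/2+o(T)}$. Splitting $x$ over a fine finite grid gives the same bound for their sum.

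Fix $\epsilon>0$, and take an $\eta$-net of the unit sphere on each support of size $k$. The total number of points is at most

$$\binom Nk(3/\eta)^k=e^{T\kappa/2+o(T)}.$$

With probability tending to one, $\mathcal I\le\kappa+\epsilon$ at all these points. This sublevel set is compact in $[0,\infty)\times(0,\infty)$. It follows that every $k$-column submatrix of $\mathsf E/\sqrt T$ has norm at most a constant independent of $\eta\le1/2$. Thus $(\sqrt{a_1},\sqrt{a_2})$ is Lipschitz in $u$ on each support. For small $\eta$, we conclude that $\mathcal I\le\kappa+2\epsilon$ for every $k$-sparse unit vector.

*Step 3 (the optimizer).* Write $\widehat w_k=tu$ with $t=|\widehat w_k|$. Put $q:=a_1+a_2$ and $\tau^2:=|g+\mathsf Fv|^2/T$. The law of large numbers gives $\tau^2=(1+o_p(1))(\rho+|v|^2)$, uniformly in $v$. Since $g+\mathsf Fv$ lies in the range of $\Pi$,

$$\widehat Q(\widehat w_k)\ge(\tau-t\sqrt{a_1})^2+t^2a_2=\tau^2\frac{a_2}q+q\Big(t-\frac{\tau\sqrt{a_1}}q\Big)^2.\tag{12}$$

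By Step 2,

$$\frac{a_2}q=e^{-\mathcal I}\,e^{\,q-1-\log q}\ge e^{-\kappa-o_p(1)}\,e^{\,q-1-\log q}.$$

The function $q-1-\log q$ is nonnegative and vanishes only at $q=1$. Comparing (12) with (11) therefore forces, in probability,

$$v\to0,\qquad q\to1,\qquad a_2\to e^{-\kappa},\qquad t^2\to\rho(1-e^{-\kappa}),\qquad\widehat Q(\widehat w_k)\to\rho e^{-\kappa}.$$

The first claim follows from (3). The second follows from

$$\theta(\widehat w_k)=\frac{\mu_f^\top(p-v)}{\sqrt{(p-v)^\top\Sigma_f(p-v)+t^2}}.\qquad\square$$

### B.6 Feasible Tuning

*Proof of Theorem 3.* Assumption 2 still holds with $2\overline k$ in place of $\overline k$, so (10) applies at $k'$.

*Step 1 (scaling in $k$).* We always have $\phi_{k'}^2\le(k'/k)\phi_k^2$. We show that Assumption 3 implies

$$\phi_{k'}^2\ge(1-o(1))(k'/k)\phi_k^2.\tag{13}$$

Fix $\lambda$, arrange the $d_i=|\beta_i^\top\lambda|$ in decreasing order, and let $\bar d^2:=k^{-1}\sum_{i\le k}d_i^2$. By Assumption 3, the entries $d_{k+1}^2,\dots,d_{2k}^2$ average $(1-o(1))\bar d^2$. All of them are at most $\bar d^2$, and at least half are at most $d_{k'}^2$. Hence $d_{k'}^2\ge(1-o(1))\bar d^2$, and

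$$\sum_{i\le k'}(d_i-d_{k'})^2\le\sum_{i\le k'}(d_i^2-d_{k'}^2)=o(k\bar d^2).$$

By (5), truncating $d$ at $d_{k'}$ changes $\phi_k$ and $\phi_{k'}$ by $o(\phi_k)$. We may thus assume $d_1=\dots=d_{k'}$.

Choose $H$ such that $\sum_i\bar\Phi((H-d_i)/\delta)=k'/2$. Then $H\ge d_1$, and (7) gives $\phi_k\le\sqrt k(H+2\delta)$.

If $H\le d_1+2\delta$, Jensen's inequality gives $\phi_{k'}\ge\sqrt{k'}(H-2\delta)$. Otherwise, count the indices with $d_i+\delta z_i>H-2\delta$. By (6), this count has mean at least $e^2k'/2>3k'$, and its variance is at most its mean. It is therefore at least $k'$ with probability $1-O(1/k)$. In both cases,

$$\frac{\phi_{k'}}{\sqrt{k'}}\ge(1-o(1))\Big(\frac{\phi_k}{\sqrt k}-4\delta\Big).$$

Since $\overline k=o(N)$, we have $\delta\sqrt k=o(\sqrt{R_k})=o(\phi_k)$. This proves (13).

*Step 2 (the slope).* By Lemma 1(ii),

$$\Big(\frac h{1+h}-o(1)\Big)F_k\le V_k-V_{k'}\le(h+o(1))F_k.$$

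Only the lower bound uses (13). Since $D_{k'}\le D_k$ and $R_{k'}\le2R_k$, Proposition 1 gives $F_{k'}\le CF_k$. By (10), $1+\widehat\theta_k^{\,2}$ and $1+\widehat\theta_{k'}^{\,2}$ tend uniformly to $\rho$ in probability. Subtracting (10) at $k'$ from (10) at $k$ yields

$$(1+o_p(1))\,hS_k=V_k-V_{k'}+o_p(F_k).$$

The result follows from $F_k\simeq\mathcal L_k$. □

*Proof of Corollary 2.* For every $k\in\mathcal K$, Theorem 3 gives

$$\mathcal L_{\widehat k}\le(1+h+o_p(1))S_{\widehat k}\le(1+h+o_p(1))S_k\le(1+h+o_p(1))\mathcal L_k.$$

For the UE rule,

$$\tilde\theta_{k'}^2-\tilde\theta_k^2=\frac{T-k'-2}T\,hS_k-\frac{k'-k}T\big(1+\widehat\theta_k^{\,2}\big).$$

With probability tending to one, uniformly in $k$, the first term is at least $cR_k$ and the second is $O(k/T)=o(R_k)$. On that event, no $k$ with $k'\le\overline k$ is a maximizer. Hence $\widehat k_{\rm UE}>\overline k/(1+h)$. Since $h$ is arbitrary, $\widehat k_{\rm UE}/\overline k\xrightarrow{p}1$. □
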